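\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\allowdisplaybreaks

\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\cP{{\cal P}}
\def\cC{{\cal C}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cS{{\cal S}}
\def\R{{\mathbb R}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\eps{\varepsilon}
\def\argmin{\mathop{\rm arg\, min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Metric space valued Fr\'echet regression from dependent data,\\ without mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prototype estimate of the conditional Fr\'echet mean, introduced by Gy\"orfi, Humbert and Le Bars for independent data with Banach space valued responses. We prove that the same estimate is strongly consistent, between any two separable metric spaces, for every stationary strongly mixing sample, however slowly the mixing coefficients decay. This holds if and only if the number $k_n$ of cells satisfies $k_n\to\infty$ and $\limsup_n \ln k_n/\ln n<1$. For samples that are only stationary and ergodic, we give an optimal bound on the limiting excess risk, in terms of a coefficient that involves the predictors alone. In particular, if the predictors are independent or absolutely regular, then the responses may be dependent in any jointly ergodic way, and $k_n\to\infty$, $k_n/n\to0$ suffice for strong consistency.
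\end{abstract}

\section{Introduction}

Throughout, the predictor $X$ and the response $Y$ are Borel random elements of separable metric spaces $(\X,\rho_\X)$ and $(\Y,\rho_\Y)$. We write $\mu$ for the distribution of $X$ and $\cS$ for the support of the distribution of $Y$. For a loss $\ell:\Y\times\Y\to\R_+$, a measurable function $f:\X\to\Y$ has risk
\[
R(f)=\EXP\{\ell(Y,f(X))\}.
\]
When it exists, the {\it conditional Fr\'echet mean}
\[
m_{Fr}(x)=\argmin_{y\in\Y}\EXP\{\ell(Y,y)\mid X=x\}
\]
minimizes this risk. An estimate that chooses among observed responses takes its values in $\cS$, so its benchmark is
\[
R^*=\inf_{f:\X\to\cS}R(f).
\]
\citet{GHL} assume that $m_{Fr}$ exists and takes its values in $\cS$. In that case $R^*=R(m_{Fr})$.

Our data are $Z_1,\dots,Z_n$, where $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, is a stationary process and $Z_0$ is distributed as $(X,Y)$. We measure dependence in two ways. First, put
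\[
\alpha(q)=\sup\big\{|\PROB(A\cap B)-\PROB(A)\PROB(B)| : A\in\sigma(Z_t,t\le0),\ B\in\sigma(Z_t,t\ge q)\big\}.
\]
The process is {\it strongly mixing} if $\alpha(q)\to0$, and then it is ergodic. Second, let $\kappa_q$ be the conditional distribution of $X_0$ given $(X_t)_{t\le-q}$, taken on the completion of $\X$. Let $\tau_q$ be the expected mass of the part of $\kappa_q$ that is singular with respect to $\mu$. We call
\[
\tau=\inf_{q\ge1}\tau_q\in[0,1]
\]
the {\it singularity coefficient} of the predictors. The responses do not enter its definition.

\begin{example}
Let $(Y_t)$ be a strongly mixing time series of graphs, densities or curves, and let $X_t=(Y_{t-d},\dots,Y_{t-1})$. Then $(Z_t)$ is strongly mixing, and $m_{Fr}$ is the best forecast from the last $d$ observations.
\end{example}

\begin{example}
The number $\tau_q$ is at most the expected total variation distance between $\kappa_q$ and $\mu$. Hence $\tau=0$ if the predictors are absolutely regular ($\beta$-mixing), at any rate. This covers stationary aperiodic Harris chains.
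\end{example}

\begin{example}\label{ex:dens}
Suppose that some $\kappa_q$ has a density with respect to a fixed $\sigma$-finite measure. This density vanishes almost everywhere on the set where its expectation does, so $\tau=0$. Instances are countably valued predictors, a stationary signal in $\R^d$ plus independent i.i.d.\ noise having a density, and long memory Gaussian sequences with nondegenerate innovations. Such processes need not be strongly mixing.
\end{example}

\begin{example}
In a randomized experiment the inputs $X_t$ are i.i.d., while $Y_t$ may depend on all other inputs and on a hidden ergodic environment. Again $\tau=0$.
\end{example}

For i.i.d.\ data, universally consistent rules with metric space valued predictors are due to \citet{HKSW} and \citet{GW}. \citet{CK} allow metric space valued responses with a finite first moment, given nets of $\Y$. See \citet{CHK} for what happens without moments. \citet{GHL} replace the nets by random prototypes. Their Theorem~2 states that $R(m_n)\to R(m_{Fr})$ a.s.\ for the estimate $m_n$ recalled below. It assumes i.i.d.\ data, a bounded loss with a triangle-type inequality and a H\"older bound, a Banach space $\Y$, no distance ties, $k_n\to\infty$ and $k_n\ln n/n\to0$. Later work, such as \citet{BPS} and \citet{IK}, obtains rates under regularity conditions on the distribution. Our aim is to keep the distribution arbitrary and to give up independence.

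\paragraph{Contributions.}
\begin{enumerate}
\item Section~\ref{sec:mix} determines exactly the sequences $k_n$ for which the estimate of \citet{GHL} is consistent for all strongly mixing samples, Theorem~\ref{thm:mix}. The convergence is almost sure, no mixing rate is assumed, $\Y$ is any separable metric space, and ties are allowed.
\item Section~\ref{sec:erg} treats all stationary ergodic samples. For a loss bounded by $L$ the limiting excess risk is at most $L\tau$, and this bound is optimal, Theorem~\ref{thm:erg}. A small change in the estimate extends both consistency results to powers of an unbounded metric, Theorem~\ref{thm:unb}.
\end{enumerate}

\section{Fr\'echet regression estimate from a mixing sample}\label{sec:mix}

Some restriction on the dependence is unavoidable: by \citet{Nobel}, no regression estimate is consistent for all stationary ergodic processes, even in $[0,1]^2$. Under strong mixing, the usual blocking arguments tie the smoothing parameter to the decay of $\alpha(q)$; see \citet{GHSV} for the classical theory. \citet{SHS} and \citet{Hanneke} cover very general processes with rules that are tuned to the process, and the former give an explicit tuning when the mixing coefficients decay polynomially. \citet{ND} need no rate, but they consider a fixed function class and the stronger condition of absolute regularity. \citet{BJ} control the average online loss along the sample path, which is a different criterion from the risk of a fitted function. We know of no earlier regression estimate proved to be consistent for all strongly mixing samples, even when $\X=\Y=[0,1]$.

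\paragraph{Algorithm 1 \citep{GHL}.}
Take i.i.d.\ copies $X_1',X_2',\dots$ of $X$ and i.i.d.\ copies $Y_1',Y_2',\dots$ of $Y$. The two sequences are independent of each other and of the data. Let $\cP_k=\{A_{k,1},\dots,A_{k,k}\}$ be the Voronoi partition with nuclei $X_1',\dots,X_k'$, and let $\Y_n=\{Y_1',\dots,Y_n'\}$. With $k=k_n$, put
\[
m_n(x)=\argmin_{y\in\Y_n}\sum_{t=1}^n\ell(Y_t,y)\IND_{\{X_t\in A_{k,j}\}}\qquad\text{for }x\in A_{k,j}.
\]
All ties, in the partition and in the minimum, go to the smallest index.

\begin{assumption}\label{ass}
We have $0\le\ell\le L<\infty$, each function $\ell(z,\cdot)$ is continuous, and the family $\{\ell(\cdot,y):y\in\Y\}$ is equicontinuous at every point.
\end{assumption}

This holds for every bounded uniformly continuous function of $\rho_\Y$, and for every symmetric loss admitted by \citet{GHL}. We return to their asymmetric losses after Theorem~\ref{thm:erg}.

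\begin{theorem}\label{thm:mix}
For a sequence $(k_n)$ of positive integers, the following are equivalent.
\begin{enumerate}
\item[(a)] $k_n\to\infty$ and $\limsup_n\ln k_n/\ln n<1$.
\item[(b)] For all separable metric spaces $\X$ and $\Y$, all losses satisfying Assumption~\ref{ass} and all stationary strongly mixing processes,
\[
\lim_nR(m_n)=R^*\qquad a.s.
\]
\item[(c)] Statement (b) holds with convergence in probability.
\end{enumerate}
\end{theorem}

Thus a single choice, say $k_n=\lceil\sqrt n\rceil$, works for every distribution and every mixing rate. The choice $k_n\sim n/\ln^2n$, which is admissible for i.i.d.\ data, does not. The proof uses the prototypes $Y_i'$ only through the fact that they form a dense subset of $\cS$. If a dense sequence of $\Y$ is available and is used instead, then all our consistency results hold with $\cS$ replaced by $\Y$, that is, with the unrestricted Bayes risk as the limit.

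\section{Fr\'echet regression estimate from an ergodic sample}\label{sec:erg}

For ergodic samples, consistency has been proved under smoothness conditions on the regression function, see \citet{YGKM} and, for functional predictors, \citet{LL}. In density estimation, \citet{G81} assumes a conditional density given the past, and combines a martingale argument with an ergodic theorem for these densities. We follow that scheme. The additional step is an entropy bound, which shows that conditioning on all quantized responses creates no singular mass. This is why nothing beyond ergodicity is asked of the responses.

\begin{theorem}\label{thm:erg}
(i) Let $(Z_t)$ be stationary and ergodic, and let Assumption~\ref{ass} hold. If $k_n\to\infty$ and $k_n/n\to0$, then
\[
R^*\le\liminf_nR(m_n)\le\limsup_nR(m_n)\le R^*+L\tau\qquad a.s.
\]
The same is true if the prototypes are taken from the data, $(X_i',Y_i')=(X_i,Y_i)$.

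(ii) For $0<s\le1$ and $\eps>0$, there is a finite space $\Y$ and a loss with $L=1$ having the following property. Let $\widehat m_n$ be any estimate on $\X=\R$, possibly randomized and possibly given the two marginal distributions, such that $R(\widehat m_n)\to R^*$ in probability for all ergodic processes with $\tau=0$. Then, for some ergodic process with $\tau\le s$,
\[
\limsup_nR(\widehat m_n)\ge R^*+s-\eps\qquad a.s.
\]
\end{theorem}

Part (ii) is a quantitative form of the theorem of \citet{Nobel}. Already for i.i.d.\ data, part (i) removes from the theorem of \citet{GHL} the Banach structure, the condition on ties, the factor $\ln n$ and the auxiliary samples. If the data are i.i.d.\ and $k_n\ln n/n\to0$, then Algorithm~1 does not need equicontinuity either. Indeed, Lemma~\ref{lem:app} below does not use it, and the estimation error is then controlled, as in their paper, by Hoeffding's inequality and a union bound over $n^{k_n}$ functions. So their theorem extends to all separable $\Y$ for their asymmetric losses too.

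For unbounded losses, we discard the cells that the sample path has visited too rarely.

\paragraph{Algorithm 2.}
For $A\in\cP_k$, let $N_A$ count the points $X_1,\dots,X_n$ in $A$, and let $N_A'$ count the points $X'_{k+1},\dots,X'_{k+n}$ in $A$. Keep the cell if $N_A\ge N_A'/2+\ln n$. Put $\widetilde m_n=m_n$ on the kept cells and $\widetilde m_n=Y_1'$ elsewhere.

\begin{theorem}\label{thm:unb}
Let $\ell=\rho_\Y^p$ with $p>0$, and let $\EXP\{\rho_\Y(Y,o)^p\}<\infty$ for some $o\in\Y$. Suppose either that the process is strongly mixing and condition (a) holds, or that it is ergodic with $\tau=0$, $k_n\to\infty$ and $k_n\ln n/n\to0$. Then $R(\widetilde m_n)\to R^*$ a.s.
\end{theorem}

\section{Proofs}

Let $P$ be the distribution of $Z_0$, let $P_n$ be the empirical distribution of $Z_1,\dots,Z_n$, and let $T$ be the shift of the process. For $f:\X\to\Y$ and a finite measurable partition $\pi$ of $\X\times\Y$, put
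\[
R_n(f)=\frac1n\sum_{t=1}^n\ell(Y_t,f(X_t)),\qquad
\Delta_n(\pi)=\frac12\sum_{A\in\pi}|P_n(A)-P(A)|.
\]
Equivalently, $\Delta_n(\pi)$ is the maximum of $P(B)-P_n(B)$ over the unions $B$ of cells of $\pi$.

\subsection{Proof of Theorem \ref{thm:mix}}

Clearly (b) implies (c). We begin by showing that (a) implies (b). Almost surely $m_n$ takes its values in $\cS$, so
\[
0\le R(m_n)-R^*=\big(R(m_n)-R_n(m_n)\big)+\big(R_n(m_n)-R^*\big).
\]
We bound the two terms from above, and call them the estimation error and the approximation error.

\subsection*{Controlling the estimation error $R(m_n)-R_n(m_n)$}

Fix $\eta>0$. By equicontinuity and separability, countably many open sets cover $\Y$ such that every $\ell(\cdot,y)$ oscillates by at most $\eta$ on each of them. Hence there is a Borel partition $\cC=\{C_1,\dots,C_d\}$ of $\Y$ such that $\PROB\{Y\in C_d\}\le\eta$ and the other cells have this oscillation property. For $z\in C_i$ put $g(x,z)=\inf_{z'\in C_i}\ell(z',m_n(x))$. Then $0\le g\le L$, the function $g$ is constant on the cells of $\cP_{k_n}\times\cC$, and
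\[
g(x,z)\le\ell(z,m_n(x))\le g(x,z)+\eta+L\IND_{\{z\in C_d\}}.
\]
It follows that
\begin{equation}\label{est}
R(m_n)-R_n(m_n)\le L\Delta_n(\cP_{k_n}\times\cC)+(1+L)\eta.
\end{equation}
So it suffices to prove that, for every finite Borel partition $\cC$ and every $c_0\in(0,1)$,
\begin{equation}\label{goal}
\max_{k\le n^{c_0}}\Delta_n(\cP_k\times\cC)\to0\qquad a.s.
\end{equation}

We use a known dimension-free covariance inequality, cf.\ \citet{Dehling}. Let $U$ and $U'$ take values in the unit ball of a Euclidean space. If $U$ is a function of $(Z_t)_{t\le t_0}$ and $U'$ is a function of $(Z_t)_{t\ge t_0+q}$, then
\begin{equation}\label{cov}
|\EXP\langle U,U'\rangle-\langle\EXP U,\EXP U'\rangle|\le8\alpha(q).
\end{equation}
Indeed, for finitely valued vectors, the bilinear form with coefficients $\PROB\{U=u,U'=u'\}-\PROB\{U=u\}\PROB\{U'=u'\}$ is at most $4\alpha(q)$ on sign vectors. Grothendieck's inequality, whose constant is less than $2$, gives \eqref{cov}. The general case follows by approximation.

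The first lemma rests on the following idea. A cell that is overrepresented in one block of data gains, on average, few points from the next block. Its count therefore grows more slowly than any power of the block length.

\begin{lemma}\label{lem:weak}
If $\alpha(q)\to0$ and $0<c<1$, then $\sup_{|\pi|\le n^c}\EXP\Delta_n(\pi)\to0$.
\end{lemma}

\noindent{\it Proof.}
Cells of probability zero can be ignored. Fix an integer $q\ge1$ and a number $\Lambda\ge1$. For $A\in\pi$, let $N_{m,A}$ count the points $Z_q,Z_{2q},\dots,Z_{mq}$ in $A$, and let $V_{m,A}=N_{m,A}/(mP(A))$. Thus $\EXP V_{m,A}=1$. With the convention $0\cdot\ln0=0$, define
\[
\Phi(m)=\sum_AP(A)\,\EXP\{(V_{m,A}-\Lambda)_+\ln N_{m,A}\}.
\]
Note that $\Phi(1)=0$. Split a block of $2m$ terms into two halves, with counts $N_A',N_A''$ and ratios $V_A',V_A''$. By convexity,
\[
(V_{2m,A}-\Lambda)_+\le\tfrac12(V_A'-\Lambda)_++\tfrac12(V_A''-\Lambda)_+.
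\]
Since $\ln(1+x)\le\sqrt x$,
\[
(V_A'-\Lambda)_+\ln(N_A'+N_A'')\le(V_A'-\Lambda)_+\ln N_A'+\IND_{\{V_A'>\Lambda\}}\sqrt{V_A'V_A''}.
\]
The vectors with coordinates $\IND_{\{V_A'>\Lambda\}}\sqrt{P(A)V_A'}$ and $\sqrt{P(A)V_A''}$ have norm at most $1$. So \eqref{cov} gives
\begin{align*}
\sum_AP(A)\,\EXP\Big\{\IND_{\{V_A'>\Lambda\}}\sqrt{V_A'V_A''}\Big\}
&\le\sum_AP(A)\,\EXP\Big\{\IND_{\{V_A'>\Lambda\}}\sqrt{V_A'}\Big\}\EXP\sqrt{V_A''}+8\alpha(q)\\
&\le\Lambda^{-1/2}+8\alpha(q)=:\delta.
\end{align*}
The same bounds hold with the halves exchanged. By stationarity, $\Phi(2m)\le\Phi(m)+\delta$. Hence $\Phi(m)\le\delta\log_2m$ whenever $m$ is a power of two.

Choose $\gamma\in(\sqrt c,1)$, and let $m$ be the largest power of two not exceeding $n^\gamma$. Call $A$ large if $P(A)\ge m^{-\gamma}$. The other cells have total probability at most $2n^{c-\gamma^2}$. For a large cell, $V_{m,A}>\Lambda$ implies $N_{m,A}\ge m^{1-\gamma}$. Therefore, once $m\ge2$,
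\begin{equation}\label{ui}
\sum_{A\text{ large}}P(A)\,\EXP(V_{m,A}-\Lambda)_+\le\frac{\delta}{(1-\gamma)\ln2}.
\end{equation}

Put $b=\lfloor n/(qm)\rfloor$, so that $b\to\infty$. The first $qmb$ time indices split into $q$ residue classes, each consisting of $b$ successive blocks of $m$ terms. Let $\bar V_A$ be the average of the $b$ ratios in one class. Write each ratio as $\min(V,\Lambda)+(V-\Lambda)_+$. By \eqref{cov}, the average of the first parts has variance at most $\Lambda^2(1/b+8\alpha(q))$. Hence
\[
\EXP|\bar V_A-1|\le\Lambda\sqrt{1/b+8\alpha(q)}+2\EXP(V_{m,A}-\Lambda)_+.
\]
We use this for the large cells and $\EXP|\bar V_A-1|\le2$ for the others. Averaging over the classes and applying \eqref{ui}, we get
\[
\EXP\Delta_n(\pi)\le\frac{qm}n+2n^{c-\gamma^2}+\frac\Lambda2\sqrt{1/b+8\alpha(q)}+\frac{\Lambda^{-1/2}+8\alpha(q)}{(1-\gamma)\ln2}.
\]
The right side does not depend on $\pi$. Let $n\to\infty$, then $q\to\infty$, then $\Lambda\to\infty$.
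\hfill$\square$

\medskip
Lemma~\ref{lem:weak} comes with no rate, so the Borel--Cantelli lemma does not apply to it. Instead, we show that a large deviation would be visible both from the remote past and from the remote future, which mixing forbids. The tool is the boundedness of the ergodic Hilbert transform \citep{Cotlar,Calderon}: for $1<r<\infty$ there is a constant $K_r$ such that, for every invertible measure preserving $T$,
\begin{equation}\label{hilb}
\sup_N\Big\|\sum_{0<|t|\le N}\frac{F\circ T^t}{t}\Big\|_r\le K_r\|F\|_r.
\end{equation}

\begin{lemma}\label{lem:strong}
Let $\alpha(q)\to0$ and $0<c<1$. For all large $j$, let $\Pi_j$ be a nonrandom family of at most $j^5$ partitions, each with at most $2^{cj}$ cells. Then
\[
\lim_j\ \max_{\pi\in\Pi_j}\ \max_{2^{j-1}<n\le2^j}\Delta_n(\pi)=0\qquad a.s.
\]
\end{lemma}

\noindent{\it Proof.}
Take $c<c_1<c_2<1$, and put $a_j=\lceil2^{c_1j}\rceil$, $b_j=\lceil2^{c_2j}\rceil$ and $h_j=\sum_{a_j<t\le b_j}1/t$. Then $h_j/j$ has a positive limit. For an index $i=(j,\pi)$ with $\pi\in\Pi_j$, define
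\[
F_i=\Delta_{a_j}(\pi),\qquad F_i^\pm=\frac1{h_j}\sum_{a_j<t\le b_j}\frac{F_i\circ T^{\pm t}}t.
\]
These three variables lie in $[0,1]$ and have the same expectation. By Lemma~\ref{lem:weak}, the supremum $e_J$ of these expectations over the indices with $j\ge J$ tends to zero. The variable $F_i^-$ depends only on $(Z_t)_{t\le0}$, and $F_i^+$ only on $(Z_t)_{t\ge a_j}$. Let $G_J$ be the supremum of $F_i^+$ over the indices with $j\ge J$. We claim that
\begin{equation}\label{GJ}
\EXP G_J\to0.
\end{equation}

Fix $\eps>0$ and put $\lambda_j=14\ln j/\eps$. Let $\Omega_J$ be the event that $\lambda_j|F_i^+-F_i^-|\le1$ for all indices with $j\ge J$. By \eqref{hilb}, $\|F_i^+-F_i^-\|_7\le2K_7/h_j$. Thus
\[
\PROB(\Omega_J^c)\le\sum_{j\ge J}j^5(2K_7\lambda_j/h_j)^7\to0.
\]
For the finitely many indices with $J\le j\le J'$, put
\[
\xi_i^\pm=\exp\{\lambda_j(F_i^\pm-\eps)\},\qquad
U_i^\pm=\Big(\frac{\xi_i^\pm}{1+\sum_{i'}\xi_{i'}^\pm}\Big)^{1/2}.
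\]
The vectors $U^\pm$ lie in the unit ball. On $\Omega_J$ all the ratios $\xi_i^-/\xi_i^+$ belong to $[1/e,e]$, and so $U_i^-\ge U_i^+/e$. If some $F_i^+$ exceeds $\eps$, then $\|U^+\|^2\ge1/2$. Consequently,
\[
\EXP\langle U^+,U^-\rangle\ge\frac1{2e}\,\PROB\big(\Omega_J\cap\{\max_iF_i^+>\eps\}\big).
\]
On the other hand, $F_i^\pm\le\eps/2$ implies $(U_i^\pm)^2\le j^{-7}$. By the Cauchy--Schwarz inequality,
\[
(\EXP U_i^\pm)^2\le2\PROB\{F_i^\pm>\eps/2\}\,\EXP(U_i^\pm)^2+2j^{-7}.
\]
Summing over $i$ and using Markov's inequality gives $\|\EXP U^\pm\|^2\le4e_J/\eps+2\sum_{j\ge J}j^{-2}$. Now apply \eqref{cov} and let $J'\to\infty$:
\[
\PROB\{G_J>\eps\}\le\PROB(\Omega_J^c)+2e\Big(8\alpha(a_J)+\frac{4e_J}\eps+2\sum_{j\ge J}j^{-2}\Big).
\]
The right side tends to zero, which proves \eqref{GJ}.

Finally, let $i=(j,\pi)$ with $j\ge J$, and let $2^{j-1}<n\le2^j$. The measure $n^{-1}\sum_{t=0}^{n-1}P_{a_j}\circ T^t$ is within $a_j/n$ of $P_n$ in total variation. Also, shifting an average of $n$ terms from $[0,1]$ by at most $b_j$ steps changes it by at most $b_j/n$. By convexity,
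\[
\Delta_n(\pi)\le\frac{a_j}n+\frac1n\sum_{t=0}^{n-1}F_i\circ T^t
\le\frac{a_j+b_j}n+\frac1n\sum_{t=0}^{n-1}G_J\circ T^t.
\]
By the ergodic theorem, the right side tends a.s.\ to $\EXP G_J$. Let $J\to\infty$.
\hfill$\square$

\medskip
To deduce \eqref{goal}, we approximate the Voronoi partitions by a small family. The cell $A_{k,k}$ consists of the points strictly closer to $X_k'$ than to all earlier nuclei. By exchangeability, $\EXP\mu(A_{k,k})\le1/k$. Markov's inequality and the Borel--Cantelli lemma show that a.s.
\[
\sum_{k\le2^j}\mu(A_{k,k})\le j^3\qquad\text{for all large }j.
\]
Condition on nuclei with this property. This does not change the law of the data. Group the integers $k\le2^{c_0j}$ according to the value of $\lfloor j\sum_{i\le k}\mu(A_{i,i})\rfloor$. There are at most $j^4+1$ groups, and each is an interval $[k',k'']$ for which $D=\bigcup_{k'<i\le k''}A_{i,i}$ satisfies $\mu(D)\le1/j$. Outside $D$, the nearest nucleus is the same for all $k$ in the group.

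Associate with the group the partition $\pi$ formed by $D\times\Y$ and the sets $(A\setminus D)\times C$, where $A\in\cP_{k'}$ and $C\in\cC$. If $k$ is in the group and $B$ is a union of cells of $\cP_k\times\cC$, then $B\setminus(D\times\Y)$ is a union of cells of $\pi$. Hence
\[
\Delta_n(\cP_k\times\cC)\le\Delta_n(\pi)+1/j.
\]
Lemma~\ref{lem:strong} applies to these partitions with any $c\in(c_0,1)$, and \eqref{goal} follows.

\subsection*{Controlling the approximation error $R_n(m_n)-R^*$}

The corresponding step in \citet{GHL} uses monotonicity in $k$. Successive Voronoi partitions need not be nested, as the nuclei $0,1,1/2$ on the line show, so we compare directly with a fixed function. This also avoids extending continuous functions, which is where the Banach structure was used.

\begin{lemma}\label{lem:app}
Let $(Z_t)$ be stationary and ergodic. Let $\ell\ge0$ be Borel and continuous in its second argument, with $\EXP\sup_{y\in B}\ell(Y,y)<\infty$ for every ball $B$. If $k_n\to\infty$, then $\limsup_nR_n(m_n)\le R^*$ a.s. This holds both for independent prototypes and for prototypes taken from the data.
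\end{lemma}

\noindent{\it Proof.}
In both cases, by separability and ergodicity, a.s.\ every open set of positive marginal probability contains a prototype. The suprema below are measurable, since they can be taken over countable dense sets.

Fix $a>R^*$ and $f:\X\to\cS$ with $R(f)<a$. Replace the values of $f$ outside a large ball by its center, a fixed point of $\cS$. Then round the values to the nearest of the first few terms of a sequence that is dense in the intersection of $\cS$ with the ball. Dominated convergence, used twice, yields a function $g$ with $R(g)<a$ and finitely many values $y_1,\dots,y_N\in\cS$. Put
\[
\ell_\delta(z,y)=\sup_{\rho_\Y(y',y)<\delta}\ell(z,y'),\qquad\psi(z)=\max_{i\le N}\ell_1(z,y_i).
\]
Then $\EXP\psi(Y)<\infty$, and $\EXP\ell_\delta(Y,g(X))<a$ for some $\delta\in(0,1]$.

Approximate the sets $\{g=y_i\}$ in measure from inside by closed sets. Remove from each of these the points within distance $3r$ of one of the others. The loss of mass tends to zero with $r$. Then intersect them with a sufficiently large finite union of open balls of radius $r/2$ centered in the support of $\mu$. We obtain sets $E_i\subset\{g=y_i\}$ at mutual distance at least $3r$, whose union $E$ has measure as close to $1$ as we wish. In particular, we can arrange that
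\[
H(x,z)=\ell_\delta(z,g(x))\IND_{\{x\in E\}}+\psi(z)\IND_{\{x\notin E\}}
\]
satisfies $\EXP H(X,Y)<a$.

Almost surely, for large $n$, each of the finitely many balls contains a nucleus, and each $y_i$ is at distance less than $\delta$ from some $\widehat y_i\in\Y_n$. Every point of $E$ is then within $r$ of its nucleus, so no cell meets two of the sets $E_i$. Give the value $\widehat y_i$ to the cells that meet $E_i$, and the value $\widehat y_1$ to the remaining cells. The loss of this function is at most $H$ everywhere. Since $m_n$ minimizes the empirical loss in each cell,
\[
R_n(m_n)\le\frac1n\sum_{t=1}^nH(Z_t)\to\EXP H(X,Y)<a\qquad a.s.
\]
Let $a\downarrow R^*$ along a sequence.
\hfill$\square$

\medskip
Lemma~\ref{lem:app}, \eqref{est} and \eqref{goal} show that (a) implies (b).

\subsection*{Necessity of the conditions on $k_n$}

Let the $X_t=Y_t$ be i.i.d.\ uniform on $[0,1]$, with the absolute loss. A function with at most $k$ values has risk at least $1/(4k)$, while $R^*=0$. So (c) forces $k_n\to\infty$. Now suppose that $\limsup_n\ln k_n/\ln n\ge1$. We construct a strongly mixing process that leaves most cells empty.

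\paragraph{A renewal process with weak dependence.}
For $0<\eps\le1/2$ and $0<\theta<1$, consider the stationary renewal process on $\mathbb Z$ whose gaps exceed $h$ with probability
\[
G(h)=(h+1)^{-\eps}(1-\theta)^h,\qquad h=0,1,\dots
\]
Its mean gap is $M=\sum_hG(h)$. We claim that the maximal correlation between its past ($t\le0$) and its future ($t\ge1$) is at most $5\eps$.

Let the two renewals around the origin be at $-a\le0$ and $b+1\ge1$, and write $h=a+b$. The pair $(a,b)$ has probabilities $(G(h)-G(h+1))/M$, and both its marginals are $G/M$. All other gaps are independent of it and of each other. So the maximal correlation is the second singular value of the matrix
\[
\Gamma(a,b)=\frac{G(h)-G(h+1)}{\sqrt{G(a)G(b)}}=(\theta+u_h)(1-\theta)^{h/2}v(a,b),
\]
where
\[
0\le u_h\le\frac\eps{h+1},\qquad v(a,b)=\Big(\frac{\sqrt{(a+1)(b+1)}}{h+1}\Big)^\eps\le1.
\]
The term containing $u_h$ has operator norm at most $\pi\eps$, by Hilbert's inequality. Since $1-v\le-\ln v$,
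\[
\sum_{a+b=h}(1-v(a,b))^2\le\eps^2\sum_{i=1}^{h+1}\ln^2\frac{h+1}i\le2\eps^2(h+1).
\]
Moreover, $\sum_h\theta^2(1-\theta)^h(h+1)=1$. Thus the remaining term differs from the rank one matrix $\theta(1-\theta)^{(a+b)/2}$ by at most $\sqrt2\,\eps$ in Hilbert--Schmidt norm. The second singular value is at most the operator distance to any rank one matrix, and $\pi+\sqrt2<5$. This proves the claim.

\paragraph{A digit that takes few values.}
Given $n\ge2$, choose $\theta$ so that $M=n^{1-2\eps/3}$, and put $K=\lceil n^{1-\eps/3}\rceil$. Take $K$ independent copies of the renewal process, labeled $0,\dots,K-1$. Using independent randomization, let $D_t$ be uniform among the labels that renew at time $t$, or among all labels if none does. By symmetry, $D_t$ is uniformly distributed. The probability that a given label occurs among $D_1,\dots,D_n$ is at most
\begin{equation}\label{visit}
\frac1M\sum_{h<n}G(h)+n(1-1/M)^K\le2n^{-\eps/3}+n\exp(-n^{\eps/3}).
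\end{equation}

\paragraph{The process.}
For $j=1,2,\dots$, construct independent digit processes $(D_t^j)$ in this way, with $\eps=1/(j+1)$, $n=n_j$ and $K=K_j$. By the hypothesis on $k_n$, we can choose $n_j>n_{j-1}$ so that \eqref{visit} is at most $1/j$ and $k_{n_j}\ge jK_1\cdots K_j$. Put
\begin{equation}\label{digits}
X_t=\sum_{j\ge1}\frac{D_t^j}{K_1\cdots K_j}
\end{equation}
and $Y_t=\IND_{\{X_t>1/2\}}$, with the $0$--$1$ loss. Then $X_t$ is uniform on $[0,1]$ and $R^*=0$.

When independent processes are combined, the coefficient $\alpha$ is at most the sum of the individual coefficients, and the maximal correlation is the supremum of the individual ones. The latter fact is due to Cs\'aki and Fischer; see \citet[Section~5]{Bradley} for both. Each renewal process is a function of a stationary, irreducible, aperiodic, countable state Markov chain, so it is strongly mixing. The first $J$ digits involve finitely many such processes. The remaining digits together have maximal correlation, and hence mixing coefficient, at most $5/J$. So $\limsup_q\alpha(q)\le5/J$ for every $J$, and $(Z_t)$ is strongly mixing.

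Let $X$ be an independent test point, and let $I$ be the interval of numbers sharing its first $j$ digits. With probability at least $1-1/j$, none of $X_1,\dots,X_{n_j}$ lies in $I$. Since $k_{n_j}|I|\ge j$, with probability tending to one $I$ contains two nuclei on each side of $X$, and then the cell of $X$ lies in $I$. On these events the cell is empty, and $m_{n_j}(X)=Y_1'$. Therefore $\EXP R(m_{n_j})\to1/2$, and (c) fails.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:erg}}

\subsection*{Controlling the estimation error}

By Lemma~\ref{lem:app} and \eqref{est}, part (i) follows once we show that, for every $q$ and every Borel partition $\cC=\{C_1,\dots,C_d\}$,
\begin{equation}\label{goal2}
\limsup_n\Delta_n(\cP_{k_n}\times\cC)\le\tau_q\qquad a.s.
\end{equation}
For this purpose we may replace $\X$ by its completion. Let $W_t$ be the index of the cell of $\cC$ containing $Y_t$, and let $W=(W_t)_{t\in\mathbb Z}$. Put
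\[
\cF_t=\sigma(X_u,u\le t),\qquad\cG_t=\cF_t\vee\sigma(W).
\]
Let $\nu$ be the product of $\mu$ and the counting measure on $\{1,\dots,d\}$.

\begin{lemma}\label{lem:info}
There is a nonnegative $\cG_{-q}$-measurable random element $\varphi$ of $L_1(\nu)$, with $\EXP\int\varphi\,d\nu=1-\tau_q$, such that a.s.\ the conditional distribution of $(X_0,W_0)$ given $\cG_{-q}$ is at least the measure $\varphi\,d\nu$.
\end{lemma}

\noindent{\it Proof.}
Let $H(\cdot\mid\cdot)$ denote the conditional entropy of a finitely valued variable. Put $W^r=(W_{-r},\dots,W_r)$ and $I_r=H(W^r\mid\cF_{-q})-H(W^r\mid\cF_0)$. For $V=(W_{-r},\dots,W_{Nq+r})$,
\[
(Nq+2r+1)\ln d\ge\sum_{i=1}^N\big(H(V\mid\cF_{(i-1)q})-H(V\mid\cF_{iq})\big)\ge NI_r.
\]
The first inequality holds because the sum telescopes. For the second, each summand is a conditional mutual information. It can only decrease when $V$ is replaced by $(W_{iq-r},\dots,W_{iq+r})$, and it then equals $I_r$ by stationarity. Letting $N\to\infty$, we get $I_r\le q\ln d$ for all $r$.

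Write $\xi=(X_t)_{t\le-q}$. Let $\mathbf P$ be the law of $(\xi,W,X_0)$. Let $\mathbf Q$ be the law obtained by redrawing $X_0$ from $\kappa_q(\xi,\cdot)$, conditionally independently of $W$. On the $\sigma$-algebra generated by $(\xi,W^r,X_0)$, the density of $\mathbf P$ with respect to $\mathbf Q$ is
\[
D_r(\xi,w,x)=\frac{\PROB\{W^r=w^r\mid\xi,X_0=x\}}{\PROB\{W^r=w^r\mid\xi\}},
\]
and
\[
\int D_r\ln D_r\,d\mathbf Q=H(W^r\mid\xi)-H(W^r\mid\xi,X_0)\le I_r\le q\ln d.
\]
So $(D_r)$ is a uniformly integrable $\mathbf Q$-martingale, and its limit $D$ is a density of $\mathbf P$ with respect to $\mathbf Q$.

The two laws have the same $(\xi,W)$-marginal. Hence the conditional distribution of $X_0$ given $\cG_{-q}$ is $D(\xi,W,x)\kappa_q(\xi,dx)$. They also have the same $(\xi,X_0)$-marginal. Hence a.s.\ $\EXP\{D(\xi,W,x)\mid\xi\}=1$ for $\kappa_q(\xi,\cdot)$-almost all $x$. Let $g(\xi,x)$ be a jointly measurable $\mu$-density of the absolutely continuous part of $\kappa_q$, and put
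\[
\varphi(x,i)=\IND_{\{W_0=i\}}D(\xi,W,x)g(\xi,x).
\]
This function gives the stated lower bound, and $\EXP\int\varphi\,d\nu=\EXP\int g\,d\mu=1-\tau_q$.
\hfill$\square$

\medskip
Regard $P$ and $P_n$ as distributions of $(X,W)$, and put $\bar\varphi=\EXP\varphi$. The measure $P-\bar\varphi\,d\nu$ is nonnegative and has mass $\tau_q$. Therefore
\begin{equation}\label{mass}
P(B)\le\int_B\bar\varphi\,d\nu+\tau_q\qquad\text{for all Borel sets }B.
\end{equation}
Ergodic averages of an integrable random element of a separable Banach space converge a.s.\ in norm to its mean \citep{Mourier}. Thus
\begin{equation}\label{mour}
r_n:=\Big\|\frac1n\sum_{t=1}^n\varphi\circ T^t-\bar\varphi\Big\|_{L_1(\nu)}\to0\qquad a.s.
\end{equation}

Write $k=k_n$. If the nuclei are independent of the data, condition on them. Otherwise they are $\cG_k$-measurable. Fix a set of cell indices of $\cP_k\times\cC$, and let $B$ be the union of these cells. For $t\ge k+q$, put
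\[
\zeta_t(B)=\PROB\{(X_t,W_t)\in B\mid\cG_{t-q}\}-\IND_{\{(X_t,W_t)\in B\}}.
\]
The set $B$ is determined by $\cG_{t-q}$, so by Lemma~\ref{lem:info} the conditional probability is at least $\int_B\varphi\circ T^t\,d\nu$. Together with \eqref{mass}, this gives
\[
P(B)-P_n(B)\le\tau_q+r_n+\frac{k+q}n+\frac1n\sum_{t=k+q}^n\zeta_t(B).
\]
Along each residue class modulo $q$, the $\zeta_t(B)$ are martingale differences bounded by $1$. By Azuma's inequality and the union bound,
\[
\PROB\Big\{\max_B\sum_{t=k+q}^n\zeta_t(B)>n\eps\Big\}\le q\,2^{kd}\exp\Big(-\frac{n\eps^2}{2q^2}\Big).
\]
This is summable because $k_n/n\to0$. With \eqref{mour}, it proves \eqref{goal2} and part (i).

\subsection*{Optimality of the bound}

We use a diagonal construction against the given estimate, in the manner of \citet{AN} and \citet{Nobel}. Take an integer $b\ge\max(2,3/\eps)$ and $\Y=\{0,\dots,b-1\}$. A correct prediction costs $0$, a wrong prediction of the label $0$ costs $1/b$, and any other error costs $1$.

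Let the $Y_t$ be i.i.d.\ uniform on $\Y$. For each $j$, let $K_j$ be a multiple of $b$. A coloring is a map $\{0,\dots,K_j-1\}\to\Y$ whose fibers have equal size. Let $(\chi_t^j)_t$ be the stationary Markov chain on colorings that, at each step, is redrawn uniformly with probability $\theta_j>0$ and otherwise stays unchanged. The chains are independent of each other and of the labels. Given all of these, draw the digits independently, with $D_t^j$ uniform on $(\chi_t^j)^{-1}(Y_t)$, and define $X_t$ by \eqref{digits}. For each fixed $t$, the variable $X_t$ is uniform on $[0,1]$ and independent of $Y_t$. Finally, replace each observation by $(2,0)$, independently with probability $1-s$.

The resulting process is a factor of a product of mixing processes, so it is ergodic. The atom at $2$ has conditional probability $1-s$, so $\tau\le s$. Furthermore,
\begin{equation}\label{low}
R^*\le s/b,\qquad R(f)\ge s(1-1/b)\,{\rm Leb}\{x\in[0,1]:f(x)\ne0\}.
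\end{equation}

We choose the parameters recursively, starting with $K_1=b$. Suppose that $K_1,\dots,K_j$ and $\theta_1,\dots,\theta_{j-1}$ are given. For a coloring $\chi$, define an auxiliary process by freezing $\chi_t^j\equiv\chi$ and making all digits after the $j$th independent and uniform. Its law does not depend on the parameters still to be chosen. It is ergodic, and it has $\tau=0$ by Example~\ref{ex:dens}. Its two marginal distributions are those of the final process, so knowing them does not help the estimate. On $[0,1]$, its response is $\chi$ applied to the $j$th digit of the predictor, and this function vanishes on a set of length $1/b$. By consistency, there is $n_j>n_{j-1}$ such that, for each of the finitely many $\chi$, the event
\begin{equation}\label{event}
{\rm Leb}\{x\in[0,1]:\widehat m_{n_j}(x)=0\}\le1/b+1/j
\end{equation}
has probability at least $1-2^{-j}$. Put $\theta_j=2^{-j}/n_j$ and $K_{j+1}=2^{j+1}bn_j^2$.

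Now compare the first $n_j$ observations of the final process with those of the auxiliary process with uniformly random $\chi$. Condition on the labels, so that different digit sequences are independent. The $j$th coloring is redrawn with probability at most $2^{-j}$. For $i>j$, the law of $(D_1^i,\dots,D_{n_j}^i)$ is invariant under permutations of the alphabet, and a repeated value has probability at most $bn_j^2/K_i\le2^{-i}$. The same two facts hold for independent uniform digits. In the absence of repetitions the two laws coincide, so their total variation distance is at most $2^{-i}$.

Altogether, \eqref{event} fails under the final process with probability at most $3\cdot2^{-j}$. By the Borel--Cantelli lemma and \eqref{low}, a.s.
\[
\limsup_nR(\widehat m_n)-R^*\ge s(1-1/b)^2-s/b\ge s-\eps.
\]
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:unb}}

In both cases $k_n\ln n/n\to0$, and $\Delta_n(\cP_{k_n}\times\cC)\to0$ a.s.\ for every finite $\cC$, by \eqref{goal} or \eqref{goal2}. Put $w(z)=1+\rho_\Y(z,o)^p$. Then
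\begin{equation}\label{tri}
\ell(z,y)\le2^p(w(z)+w(y)),\qquad w(y)\le2^p(\ell(z,y)+w(z)).
\end{equation}
In particular, Lemma~\ref{lem:app} applies. Let $\mu_n$ and $\mu_n'$ be the empirical measures corresponding to the counts $N_A$ and $N_A'$. All statements below hold almost surely.

\paragraph{Discarded cells.}
Both $\mu_n-\mu$ and $\mu_n'-\mu$ tend to zero uniformly over unions of cells. For $\mu_n'$, this follows from Hoeffding's inequality and a union bound over $2^{k_n}$ sets. The union $E_n$ of the discarded cells satisfies $\mu_n(E_n)\le\mu_n'(E_n)/2+k_n\ln n/n$. Hence $\mu(E_n)\to0$. Since $\widetilde m_n=Y_1'$ on $E_n$, the contribution of $E_n$ to the risk tends to zero.

\paragraph{Kept cells with large predictions.}
If $n\mu(A)\ge24\ln n$, then Chernoff's bound shows that $N_A'<n\mu(A)/2$ has conditional probability at most $n^{-3}$, given the nuclei. So, for large $n$, all cells satisfy $n\mu(A)\le2N_A'+24\ln n$. The kept cells therefore satisfy $\mu(A)\le24\mu_n(A)$.

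In each cell, the empirical loss of $m_n$ is at most that of $Y_1'$. By \eqref{tri}, there is a finite $C$, depending only on $p$ and $w(Y_1')$, such that every union $B$ of cells satisfies
\[
\int_Bw(m_n)\,d\mu_n\le\frac Cn\sum_{t=1}^nw(Y_t)\IND_{\{X_t\in B\}}.
\]
Let $B_n$ be the union of the kept cells on which $w(m_n)>u$. The last display gives $\limsup_n\mu_n(B_n)\le C\,\EXP w(Y)/u$. Applying it again, and splitting the sum according to whether $w(Y_t)\le\sqrt u$, we obtain
\[
\limsup_n\int_{B_n}w(m_n)\,d\mu\le24C\Big(\frac{C\,\EXP w(Y)}{\sqrt u}+\EXP\big\{w(Y)\IND_{\{w(Y)>\sqrt u\}}\big\}\Big).
\]
The integral also bounds $\mu(B_n)$. By \eqref{tri} and the integrability of $w(Y)$, the upper limit of the contribution of $B_n$ to the risk is at most some $\delta(u)$, where $\delta(u)\to0$ as $u\to\infty$.

\paragraph{The remaining cells.}
Here $\widetilde m_n=m_n$ and $w(m_n)\le u$. Thus, for every integer $L$,
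\[
\ell(z,\widetilde m_n(x))\le\min\{\ell(z,m_n(x)),L\}+\big(2^p(w(z)+u)-L\big)_+.
\]
The loss $\min(\ell,L)$ satisfies Assumption~\ref{ass}, and the derivation of \eqref{est} used only that $m_n$ is constant on cells. So the first term has integral at most $R_n(m_n)+o(1)$. By Lemma~\ref{lem:app},
\[
\limsup_nR(\widetilde m_n)\le R^*+\delta(u)+\EXP\big(2^p(w(Y)+u)-L\big)_+.
\]
Let $L\to\infty$ and then $u\to\infty$. Since $\widetilde m_n$ takes its values in $\cS$, we also have $R(\widetilde m_n)\ge R^*$.
\hfill$\square$

\end{document}
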